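# What Does Aggregation Cost? The Price of Collapsing Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Datasets annotated by $K$ imperfect labelers are usually released with one aggregated label per instance. We determine how many more instances a learner needs as a result. For $M$ classes and symmetric noise, the worst-case factor is $(1+o(1))\,M/(2\ln M)$. Majority vote never costs more, whatever the hypothesis class, the distribution, the number of labelers or the noise rate. No algorithm that computes labels from the matrix of votes, EM included, has a smaller worst-case cost to leading order. The loss is not confined to hard examples: with high noise and many labelers, every such algorithm suffers it on every class-balanced problem that is closed under renaming the classes. For two classes, majority vote costs at most a factor $4$, and this constant is sharp. The upper bounds persist under unknown instance-dependent noise.

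## 1 Introduction

Crowdsourced training data typically carry several noisy labels per instance. The usual pipeline reduces them to one, by majority vote or EM inference [2], and discards the votes. Wei et al. [1] asked whether this step should be taken. They compared upper bounds for empirical risk minimization and concluded that separate labels are preferable when noise is high or labelers are few. Their UCI experiments also show a dependence on the number of classes: aggregation tended to win on two binary tasks, while separation won on tasks with six and ten classes.

A comparison of upper bounds cannot tell whether aggregation destroys information that a better learner would need, or whether a better aggregator would preserve it. We therefore ask:

**By what factor does aggregation increase the number of instances needed to learn, and can any aggregation algorithm avoid it?**

We call this factor the *price*. Our contributions are as follows.

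- We show that majority vote has price at most $4$ for two classes and at most $\min\{K,(1+o(1))M/(2\ln M)\}$ for $M$ classes (Theorems 3.3, 3.4). These bounds hold for all learning problems at once.
- We prove a lower bound for every aggregation algorithm on every balanced, label-symmetric problem (Theorem 4.2). The algorithm may process all votes jointly and with unlimited computation. At high noise, $m$ aggregated instances are worth at most $\kappa m$ separately labeled ones, where $\kappa$ does not depend on the problem.
- We bound $\kappa$ and conclude that the optimal worst-case price is $(1+o(1))M/(2\ln M)$ (Theorem 4.4). For fixed $K$ and many classes it tends to $K$, the price of keeping one labeler and discarding the rest.

### 1.1 Related Works

**Label separation vs label aggregation.** Sheng et al. [3] compare the two treatments empirically. The closest theory besides [1] is due to Cheng, Asi and Duchi [4]. In binary generalized linear models, they show that majority vote can inflate the asymptotic variance by a factor of order $\sqrt K$. There the noise rate approaches $1/2$ at the decision boundary and is itself informative about the parameter. We treat bounded noise, arbitrary hypothesis classes and any number of classes. Work on optimal crowdsourcing, such as [5], measures the accuracy of the aggregated labels rather than their value for learning.

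**Learning with noisy labels.** Van Rooyen and Williamson [6] rank corruption processes through upper and lower risk bounds. Haussler, Kearns and Schapire [7] relate prediction error to information gain. Our tool for passing from information to risk, Lemma 3.1, combines that idea with the "more capable" order of Körner and Marton [8] (see also [9]) and the area argument of coding theory [10, 11].

**Inference from few bits.** Losses of order dimension divided by bits are known for specific distributed estimation problems [12, 13], and a loss of order $M$ is known for worst-case $M$-ary testing [14]. Theorem 4.2 allows joint encoding of the whole sample and applies problem by problem. Its proof adapts decorrelation by conditioning [15, 16] and Lindeberg replacement for mutual information [17].

## 2 Formulation

A *learning problem* $\mathcal P$ is any set of distributions of $(X,Y)\in\mathcal X\times[M]$. We assume only that the feature marginals are dominated by one $\sigma$-finite measure, as holds for countable $\mathcal X$ or for densities.

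Each training instance receives votes $Z\in[M]^K$, which are independent of each other and of $X$ given $Y$. A vote equals $Y$ with probability $1-\rho$ and is otherwise uniform on the wrong classes. We write
$$\gamma:=1-\frac{\rho M}{M-1}\in(0,1),$$
so that high noise means small $\gamma$. For $M=2$, Section 3 also allows labeler-specific rates $\rho_k\in(0,1/2)$.

Logarithms are natural. $I(p,U)$ denotes the mutual information across a channel $U$ with input law $p$, and $G(p):=1-\sum_y p_y^2$. As in [1], $\circ$ marks separation and $\bullet$ marks aggregation.

### 2.1 Label Separation

The learner observes $N$ independent pairs $(X_i,Z_i)$. We denote by $R^\circ(N)$ its minimax probability, over $\mathcal P$, of mispredicting the clean label of a fresh instance. The channel $Y\to Z$ is denoted by $W$.

### 2.2 Label Aggregation

An *aggregation algorithm* $\mathsf A$ is any randomized map from $(Z_1,\dots,Z_m)$ to $[M]^m$. It may know $K$, $\rho$ and $\mathcal P$, but it does not see the features. The learner observes $X_1,\dots,X_m$ and the output of $\mathsf A$. Its minimax error is $R^\bullet_{\mathsf A}(m)$.

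**Definition 2.1 (Price).** For fixed $M,K,\rho$, $\operatorname{price}(\mathsf A)$ is the infimum of all $\lambda$ such that, for every sequence of problems $\mathcal P_N$,
$$R^\circ(N)\to0\quad\Longrightarrow\quad R^\bullet_{\mathsf A}(\lceil\lambda N\rceil)\to0 .$$

**Example of Majority Vote.** $\mathsf{MV}$ outputs a most frequent vote, breaking ties uniformly. With labeler-specific rates, vote $k$ has weight $w_k=\frac12\ln\frac{1-\rho_k}{\rho_k}$. The resulting channel $V$ outputs the true class with some probability $a$ and each wrong class with probability $b<a$. Set
$$\Delta:=a-b,\qquad \omega:=\ln(a/b).$$

The accuracy $a$ can only increase when the noise decreases. For equal rates, this is because $\mathsf{MV}$ is the Bayes rule for uniform $Y$ and noisier votes can be simulated from cleaner ones. For fixed binary weights, it is because correcting a vote never hurts.

We also consider *instance-dependent noise*, where the rates at $x$ are unknown values $\rho(x)\le\rho$, or $\rho_k(x)\le\rho_k$. Let $\overline R^\bullet_{\mathsf{MV}}(m)\ge R^\bullet_{\mathsf{MV}}(m)$ be the minimax error over both $\mathcal P$ and these functions.

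## 3 Price Analyses w.r.t. Majority Vote

### 3.1 From Information to Risk

Two lemmas reduce the analysis to bounding
$$\lambda^*:=\sup_{p:\,G(p)>0}\frac{I(p,W)}{I(p,V)}\ \ge 1 .$$

**Lemma 3.1 (Transfer).** *For every problem and all integers $m>m_1\ge1$ and $N\ge1$,*
$$\overline R^\bullet_{\mathsf{MV}}(m)\le\frac{4\omega}{\Delta^2}\cdot\frac{m}{m-m_1}\Big(R^\circ(N)+\mathbb P\big[\mathrm{Bin}(m_1-1,1/\lambda^*)<N\big]\Big).$$
*For $R^\bullet_{\mathsf{MV}}(m)$, the factor $4\omega/\Delta^2$ may be replaced by $4(1+\omega)$.*

**Lemma 3.2 (Coordinate classes).** *Let $p$ have full support, let $U$ be a channel with distinct rows, and let $r,\lambda>0$. Take $J=\lceil e^{rN}\rceil$, features $X\sim p^{\otimes J}$, and targets $x\mapsto x_j$ for $j\in[J]$. Consider the minimax error from $\lceil\lambda N\rceil$ instances labeled through $U$. It tends to $0$ if $\lambda I(p,U)>r$, and its lower limit is always at least*
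$$\tfrac12G(p)\big(1-\lambda I(p,U)/r\big).$$
*For uniform $p$, the same holds for the targets $x\mapsto\pi(x_j)$, where $\pi$ ranges over the permutations of $[M]$.*

If $\lambda>\lambda_1>\lambda^*$, take $m_1=\lfloor\lambda_1N\rfloor$ and $m=\lceil\lambda N\rceil$ in Lemma 3.1. The binomial term is then exponentially small. If $\lambda<\lambda^*$, apply Lemma 3.2 with $\lambda I(p,V)<r<I(p,W)$. Hence $\operatorname{price}(\mathsf{MV})=\lambda^*$, and this value is unchanged if the aggregated learner faces instance-dependent noise.

### 3.2 Binary and Multi-Class Bounds

**Theorem 3.3 (Two classes).** *For $M=2$, every $K$ and all rates $\rho_1,\dots,\rho_K$, we have $\operatorname{price}(\mathsf{MV})\le4$. The constant cannot be lowered, even for equal rates.*

**Theorem 3.4 (Many classes).** *For a common rate $\rho$, we have $\operatorname{price}(\mathsf{MV})\le K$. Moreover, $\sup_{K,\rho}\operatorname{price}(\mathsf{MV})$ is finite for every $M$, and as $M\to\infty$,*
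$$\sup_{K,\rho}\operatorname{price}(\mathsf{MV})\le(1+o(1))\frac{M}{2\ln M}.$$

## 4 Price Analyses with Arbitrary Aggregation Algorithms

An algorithm such as EM does not act as a memoryless channel, since each output depends on all the votes. It could concentrate on a few classes, or store information about one instance in the label of another. The next theorem covers all such strategies.

### 4.1 A Lower Bound for Every Problem

**Definition 4.1.** A problem is *balanced and label-symmetric* if $X$ has a fixed law $\mathcal D$ and $Y=f(X)$ for an unknown $f\in\mathcal F$, where every $f(X)$ is uniform on $[M]$ and $\mathcal F$ is closed under permutations of the labels.

One example is the class of linear classifiers $\arg\max_y\langle w_y,x\rangle$ with orthonormal weights and standard Gaussian features.

For uniform $Y$, let
$$v(z):=\big(M\,\mathbb P(Y=y\mid Z=z)-1\big)_{y\in[M]},\qquad\sigma^2:=\mathbb E\|v(Z)\|^2 .$$
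Define
$$\kappa(B):=\sup\Big\{\sigma^{-2}\,\mathbb E\big\|\mathbb E[v(Z)\mid U]\big\|^2:\ I(Z;U)\le B\Big\},$$
where $U$ ranges over random variables defined jointly with $Z$. The *retention factor* is $\kappa:=\kappa(\ln M)$. It is the largest share of the variance of the posterior that $\ln M$ nats can explain.

**Theorem 4.2.** *There is a constant $C=C(M,K)$ with the following property. For every noise rate, every balanced and label-symmetric problem, every aggregation algorithm $\mathsf A$, and all $m\ge1$ and $n\ge\lceil\kappa m\rceil$,*
$$R^\bullet_{\mathsf A}(m)\ \ge\ \frac12\Big(1-\frac{\lceil\kappa m\rceil}{n}\Big)R^\circ(n)-C\sqrt\gamma .$$

For instance, if some aggregation pipeline reaches error $\varepsilon$ with $m$ instances, then separate labels reach error $4\varepsilon+4C\sqrt\gamma$ with only $2\lceil\kappa m\rceil$ instances.

### 4.2 The Optimal Price

**Lemma 4.3 (Retention factor).** *We always have $\kappa\ge1/K$. In addition:*

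1. *For fixed $M$, $\ \limsup_{K\to\infty}\limsup_{\gamma\to0}\kappa\le1-M^{-2/(M-1)}\le\frac{2\ln M}{M-1}$.*
2. *For fixed $K$, $\ \lim_{M\to\infty}\limsup_{\gamma\to0}\kappa=1/K$.*

**Theorem 4.4.** *We have*
$$\frac{M-1}{2\ln M}\le\frac1{1-M^{-2/(M-1)}}\le\sup_{K,\rho}\ \inf_{\mathsf A}\operatorname{price}(\mathsf A)\le(1+o(1))\frac M{2\ln M}.$$
*For fixed $K$, $\ \sup_\rho\inf_{\mathsf A}\operatorname{price}(\mathsf A)\to K$ as $M\to\infty$.*

The sharper lower bound exceeds $2.4$, $11$ and $72$ for $M=10$, $100$ and $1000$, respectively.

### 4.3 Analysis of the Theoretical Conditions

**The assumptions.** An aggregator with access to the features could train on the separate labels and output its predictions, so some restriction on it is needed. Balance excludes problems in which only two of the $M$ classes occur, which the aggregator could detect from the vote totals.

**Richer outputs.** The proofs use only that the output carries at most $\ln M$ nats per instance. For a budget $B\ge\ln M$, they give Theorem 4.2 with $\kappa(B)$ and a worst-case price of at least $(M-1)/(2B)$. A bounded price therefore requires $\Omega(M)$ bits per instance.

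**Tightness.** Lemma 3.1 compares total errors, up to a factor that is independent of the problem. It is most informative when the error is small. Theorem 4.2 is a high-noise statement, informative for errors above $C\sqrt\gamma$. Neither addresses running time.

## 5 Conclusions

Under symmetric noise, the worst-case cost of aggregation is governed by the number of classes. With two classes, majority vote costs at most a factor $4$ in instances. With $M$ classes it can cost about $M/(2\ln M)$, and no other way of inferring labels from the votes does better to leading order. This supports the advice of Wei et al. [1] to keep separate labels at high noise, and it is consistent with the contrast they observed between binary and multi-class tasks. The optimal price for general confusion matrices remains open.

## References

[1] J. Wei, Z. Zhu, T. Luo, E. Amid, A. Kumar, Y. Liu. To aggregate or not? Learning with separate noisy labels. arXiv:2206.07181, 2022.

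[2] A. P. Dawid, A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.

[3] V. S. Sheng, J. Zhang, B. Gu, X. Wu. Majority voting and pairing with multiple noisy labeling. *IEEE Trans. Knowl. Data Eng.*, 31(7).

[4] C. Cheng, H. Asi, J. Duchi. How many labelers do you have? A closer look at gold-standard labels. arXiv:2206.12041.

[5] C. Gao, Y. Lu, D. Zhou. Exact exponent in optimal rates for crowdsourcing. arXiv:1605.07696.

[6] B. van Rooyen, R. C. Williamson. Learning in the presence of corruption. arXiv:1504.00091.

[7] D. Haussler, M. Kearns, R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 1994.

[8] J. Körner, K. Marton. Comparison of two noisy channels. *Topics in Information Theory*, 1977.

[9] D. Kougang-Yombi, J. Hązła. A quantitative version of more capable channel comparison. arXiv:2401.14214.

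[10] C. Méasson, A. Montanari, T. Richardson, R. Urbanke. The generalized area theorem and some of its consequences. *IEEE Trans. Inf. Theory*, 2009.

[11] H. Roozbehani, Y. Polyanskiy. Low density majority codes and the problem of graceful degradation. arXiv:1911.12263.

[12] Y. Zhang, J. Duchi, M. Jordan, M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*, 2013.

[13] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

[14] A. Pensia, V. Jog, P.-L. Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. *IEEE Trans. Inf. Theory*, 2024.

[15] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[16] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

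[17] S. Korada, A. Montanari. Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inf. Theory*, 2011.

[18] M. Lamarca. Linear precoding for mutual information maximization in MIMO systems. *ISWCS*, 2009.

[19] G. Reeves, H. Pfister, A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. *ISIT*, 2018.

[20] S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.

[21] E. Slud. Distribution inequalities for the binomial law. *Ann. Probab.*, 1977.

[22] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.

[23] T. Cover, J. Thomas. *Elements of Information Theory*. Wiley, 2006.

[24] K. Fan. Minimax theorems. *PNAS*, 1953.

## A Proof Sketch of Core Theorems

Theorem 4.2 reverses the usual order of sampling. By balance, the votes and the aggregator's output are independent of the target, and the features can be drawn afterwards.

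- **Step 1** reveals a little extra information, after which the clean labels are nearly independent.
- **Step 2** bounds their total remaining bias through $\kappa$.
- **Step 3** replaces them by exactly independent labels.
- **Step 4** replaces the resulting weak observations by Gaussian ones. Concavity and symmetry show that the signal is best spread evenly over the classes, as it is in a smaller separately labeled sample.
- **Step 5** converts this comparison of information into a comparison of errors.

## B Full Proofs

### B.1 Preliminaries

A learner is a measurable map from a sample and a test point to a distribution on $[M]$. By domination, learners form a convex weak\*-compact subset of an $L^\infty$ space, on which each risk is affine and continuous. By the minimax theorem [24], each minimax error is the supremum of the Bayes errors over finitely supported priors.

For every $p$,
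$$1-\max_yp_y\le G(p)\le2\big(1-\max_yp_y\big).\tag{1}$$
If all divergences between rows of a channel $U$ are at most $d$, then convexity of $\mathrm{KL}$ gives
$$I(p,U)\le d\,G(p).\tag{2}$$
Distinct rows of $V$ have divergence $\Delta\omega$. With $\varphi(x)=x\ln x$,
$$I(p,V)=\sum_y\big[p_y\varphi(a)+(1-p_y)\varphi(b)-\varphi(b+p_y\Delta)\big].$$
Since $1/a\le\varphi''\le1/b$ on $[b,a]$,
$$\frac{\Delta^2}{2a}G(p)\le I(p,V)\le\frac{\Delta^2}{2b}G(p).\tag{3}$$
The same bounds hold for any channel of this symmetric form.

**Replacement principle.** If $O_1,\dots,O_m$ are independent given $\Theta$, then
$$I(\Theta;O^m)=I(\Theta;O_{-i})+I(\Theta;O_i\mid O_{-i}).$$
The last term is the information in $O_i$ when the prior is the posterior given $O_{-i}$, averaged over $O_{-i}$. So a comparison between two kinds of observation that holds for all priors can be applied one coordinate at a time.

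### B.2 Proof of Lemma 3.1

Fix a finitely supported prior on pairs consisting of a distribution in $\mathcal P$ and a noise function. Draw $(X_i,Y_i)_{i\le m}$, and let $\mu$ be the law of $Y^m$ given $X^m$.

The actual aggregated label $\hat Y_i$ is correct with conditional probability at least $a$, and is otherwise uniform on the wrong classes. We can therefore couple it with an output $O_i$ of $V$ on input $Y_i$ so that $\hat Y_i\in\{O_i,Y_i\}$. Define
$$\Lambda_t(o):=-\ln\sum_{y\in[M]^m}\mu(y)\prod_{i\le t}\frac{V(o_i\mid y_i)}{V(o_i\mid Y_i)} .$$
Each ratio is at least $e^{-\omega}$, equals $1$ if $y_i=Y_i$, and is minimized over $o_i$ at $o_i=Y_i$.

**A lower bound at time $m_1$.** Let $S$ reveal, for each $i\le m_1$ independently with probability $1/\lambda^*$, a fresh output of $W$ on input $Y_i$. One such observation carries information $I(p,W)/\lambda^*\le I(p,V)$. The replacement principle gives
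$$\mathbb E\Lambda_{m_1}(\hat Y)\ge\mathbb E\Lambda_{m_1}(O)=I(Y^m;O^{m_1}\mid X^m)\ge I(Y^m;S\mid X^m).\tag{4}$$

**An upper bound at time $m$.** Let $\varepsilon=R^\circ(N)+\mathbb P[\mathrm{Bin}(m_1-1,1/\lambda^*)<N]$. Each $Y_i$ can be predicted from $(X^m,S)$ with error at most $\varepsilon$, by training the minimax learner on $N$ revealed instances other than $i$.

Let $\nu$ be the law of $Y^m$ given $(X^m,S)$. By (1), a draw from $\nu$ differs from $Y^m$ in at most $2m\varepsilon$ places on average. Jensen's inequality gives
$$\Lambda_m(o)\le\mathrm{KL}(\nu\|\mu)+\omega\,\mathbb E_{y\sim\nu}\#\{i:y_i\ne Y_i\}.$$
Taking expectations,
$$\mathbb E\Lambda_m(\hat Y)\le I(Y^m;S\mid X^m)+2\omega m\varepsilon.\tag{5}$$

**The increments.** Let $p_t$ be the law of $y_t$ under weights proportional to $\mu(y)\prod_{i<t}V(\hat Y_i\mid y_i)$. Then
$$\Lambda_t(\hat Y)-\Lambda_{t-1}(\hat Y)=\ln\frac{V(\hat Y_t\mid Y_t)}{(p_tV)(\hat Y_t)} .$$
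Replacing $\hat Y_t$ by $O_t$ can only decrease this. By Pinsker's inequality, its expectation is at least
$$\mathbb E\,\mathrm{KL}\big(V(\cdot\mid Y_t)\,\|\,p_tV\big)\ge2\Delta^2\,\mathbb E\big(1-p_t(Y_t)\big)^2\ge\frac{\Delta^2}2\,\mathbb P(\arg\max p_t\ne Y_t).$$
By (4) and (5), the expected increments with $t>m_1$ sum to at most $2\omega m\varepsilon$. So for some $t$, the rule $\arg\max p_t$ has error at most $4\omega m\varepsilon/(\Delta^2(m-m_1))$. This rule uses only $X^m$ and $\hat Y^{t-1}$, so it is a learner with test point $X_t$ and $m-1$ training instances. Taking the supremum over priors proves the first claim.

**Constant noise.** Here $\hat Y=O$. By (2),
$$\mathbb E\Lambda_m(O)\le I(Y^m;S\mid X^m)+\sum_iI(Y_i;O_i\mid X^m,S)\le I(Y^m;S\mid X^m)+2\Delta\omega m\varepsilon .$$
Now $p_t$ is the true posterior. By (1) and (3), each expected increment is at least $\Delta^2/(2a)$ times the error. The prefactor becomes $4a\omega/\Delta=4\omega/(1-e^{-\omega})\le4(1+\omega)$. ∎

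### B.3 Proof of Lemma 3.2

Let $n=\lceil\lambda N\rceil$. The $J$ columns of the feature matrix form a random codebook with i.i.d. entries of law $p$. The observed labels are the output of $U$ on the true column. If $r<\lambda I(p,U)$, joint-typicality decoding finds that column with probability tending to one [23, Ch. 7].

With permutations and uniform $p$, the union bound over other columns grows by the constant factor $M!$. A wrong permutation of the true column is atypical with probability tending to one, because the rows of $U$ are distinct.

For the lower bound, draw the target uniformly. The sample carries at most $nI(p,U)$ nats about it. Targets using different coordinates disagree with probability $G(p)$, so a classifier with error below $G(p)/2$ identifies the coordinate. By Fano's inequality, identification fails with probability at least $1-(nI(p,U)+\ln2)/\ln J$. ∎

### B.4 Proof of Theorem 3.3

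Write labels as $\pm1$ and let $S(z)=\sum_kw_kz_k$. Let $d_W$ and $d_V$ be the divergences between the two rows of $W$ and of $V$.

**Step 1: $\lambda^*=d_W/d_V$.** The unordered pair $\{Z,-Z\}$ is independent of $Y$. Given this pair, $W$ is a binary symmetric channel with bias $\tau=\tanh|S(Z)|$. The channel $V$ has bias $\Delta=\mathbb E\tau$.

A channel with bias $\tau$ and input mean $r$ has information
$$\sum_{j\ge1}c_j\tau^{2j}(1-r^{2j}),\qquad c_j=\frac1{2j(2j-1)},$$
and row divergence $2\tau\operatorname{artanh}\tau=4\sum_jjc_j\tau^{2j}$. Define probability weights $\pi_j\propto jc_j\Delta^{2j}$, and set $A_j=\mathbb E(\tau/\Delta)^{2j}$ and $B_j=(1-r^{2j})/j$.

The sequence $A_j$ is nondecreasing because $\mathbb E(\tau/\Delta)=1$, and $B_j$ is nonincreasing. Chebyshev's association inequality gives
$$\frac{I(p,W)}{I(p,V)}=\frac{\sum_j\pi_jA_jB_j}{\sum_j\pi_jB_j}\le\sum_j\pi_jA_j=\frac{d_W}{d_V}.$$
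Equality is approached as $r\to1$, since $B_j/(1-r^2)\to1$ boundedly.

**Step 2: $d_W\le4d_V$.** Define $y>0$ by $y^2=\sum_k\ln\cosh w_k$. Concavity of $\tanh$ gives $w\tanh w\le2\ln\cosh w$, so
$$d_W=\sum_k2w_k\tanh w_k\le4y^2 .$$
It remains to show $d_V\ge y^2$. Since $W(z\mid\pm1)=2^{-K}e^{-y^2\pm S(z)}$, we have
$$1-\Delta=e^{-y^2}\,\mathbb Ee^{-|S|},\tag{6}$$
where $z$ is now uniform on $\{\pm1\}^K$.

Let $s^2=\sum_kw_k^2\ge2y^2$. Szarek's inequality [20] states that $\mathbb E|S|\ge s/\sqrt2$. The function $h(x)=(1-e^{-x})/x$ is convex and decreasing. Jensen's inequality under the size-biased law of $|S|$ yields
$$\mathbb E\big(1-e^{-|S|}\big)\ge\mathbb E|S|\cdot h\Big(\frac{s^2}{\mathbb E|S|}\Big)\ge\frac{1-e^{-\sqrt2s}}2\ge\frac{1-e^{-2y}}2 .$$
With $\eta=\tanh y$, equation (6) now gives $1-\Delta\le e^{-y^2}/(1+\eta)$. Since $e^{-y^2}\le\cosh^{-2}y=1-\eta^2$, we also get $\Delta\ge\eta$. Therefore
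$$d_V=\Delta\ln\frac{1+\Delta}{1-\Delta}\ge\eta y^2+2\eta\ln(1+\eta).$$
Finally,
$$2\eta\ln(1+\eta)\ge\frac{2\eta^2}{1+\eta}=2(1-\eta)\sinh^2y\ge(1-\eta)y^2,$$
so $d_V\ge y^2$.

**Step 3: Sharpness.** For equal weights $w$, we have $\mathbb Ee^{-|S|}\ge e^{-w}/(K+1)$. By (6), $d_V\le K\ln\cosh w+w+\ln(2K+2)$. Hence
$$\liminf_{K\to\infty}\frac{d_W}{d_V}\ge\frac{2w\tanh w}{\ln\cosh w},$$
which tends to $4$ as $w\to0$. ∎

### B.5 Proof of Theorem 3.4

Let $T$ be the channel of one vote, with entries $\alpha=1-\rho$ and $\beta=\rho/(M-1)$, so that $\gamma=\alpha-\beta$. Set
$$s=\ln(\alpha/\beta),\qquad d=K\gamma s,\qquad L=\ln M,\qquad\theta=K/M .$$
Here $d$ is the divergence between distinct rows of $W$.

Since $a\ge\alpha$, the channel $T$ can be simulated from $V$. Thus $I(p,W)\le KI(p,T)\le KI(p,V)$, which gives $\lambda^*\le K$.

**Step 1: If $d\ge40L^2$, then $\lambda^*\le170L$.** Chernoff's bound for one wrong class receiving at least as many votes as the true class gives $b\le\zeta^K$, where
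$$\zeta=2\sqrt{\alpha\beta}+(M-2)\beta=1-\gamma\tanh(s/4).$$
If $s\le4L$, then $-\ln\zeta\ge\gamma\tanh(s/4)\ge\gamma s/(4+s)\ge\gamma s/(10L)$. If $s>4L$, then $\zeta\le Me^{-s/2}\le e^{-s/4}$. In both cases $\ln(1/b)\ge d/(10L)$. In particular, $b\le M^{-4}$ and $a\ge7/8$.

Let $y^*$ maximize $p$, so that $p_y\le1/2$ for $y\ne y^*$. Put
$$\Sigma=\sum_{y\ne y^*}p_y\min\{d,\ln(1/p_y)\}.$$
For each $y$ we have $\mathrm{KL}(W_y\|pW)\le\min\{d,\ln(1/p_y)\}$. Also, $p_{y^*}\ln(1/p_{y^*})\le1-p_{y^*}\le\Sigma/\ln2$. Hence $I(p,W)\le2.5\,\Sigma$.

For $y\ne y^*$, the number $q_y=(pV)(y)$ is at most $\min\{1/2,\ b+p_y\}$. Therefore
$$\ln(1/q_y)\ge\tfrac12\min\{\ln(1/b),\ln(1/p_y)\}.$$
The binary entropy of $a$ is at most $0.55\ln2$. Data processing on the event that the output equals $y$ gives
$$\mathrm{KL}(V_y\|pV)\ge a\ln(1/q_y)-0.55\ln2\ge0.3\ln(1/q_y).$$
Thus $I(p,V)\ge0.015\,\Sigma/L$, and $\lambda^*\le170L$.

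**Step 2: The case $d<40L^2$.** Let $u=\ln(Ma)$. Since $b\le1/M$, we have $\Delta^2/a\ge4\sinh^2(u/2)/M$. Applying (2) to $W$, and (3) to $T$ and $V$,
$$\lambda^*\le\frac{M\min\{K\gamma^2/\beta,\ 2d\}}{4\sinh^2(u/2)}.\tag{7}$$

Let $h$ be the histogram of $K$ uniform votes, and let $g=\mathbb E\max_yh_y-\theta>0$. We have
$$Ma=\sum_z\max_yW(z\mid y)=\Big(1+\frac{e^s-1}M\Big)^{-K}\mathbb Ee^{s\max_yh_y}.$$
Jensen's inequality gives $u\ge sg-\theta(e^s-1-s)$. Because $a$ is nondecreasing in $s$,
$$u\ge tg-\theta t^2\qquad\text{for all }0<t\le\min\{s,1\}.$$

Fix $\epsilon\in(0,1)$ and put $t_0=\epsilon\min\{1,g/\theta\}$. If $s\le t_0$, then $u\ge(1-\epsilon)sg$ and $K\gamma^2/\beta=K\beta(e^s-1)^2\le e^{2\epsilon}\theta s^2$. By (7),
$$\lambda^*\le\frac{e^{2\epsilon}}{(1-\epsilon)^2}\cdot\frac{M\theta}{g^2}.\tag{8}$$
If $s>t_0$, we take $t=t_0$ and obtain
$$\lambda^*\le\frac{20L^2M}{\sinh^2(u/2)},\qquad u\ge\epsilon(1-\epsilon)\min\{g,\ g^2/\theta\}.\tag{9}$$

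For fixed $M$, the ratio $g/\sqrt\theta$ is positive for every $K$, and it has a positive limit by the central limit theorem. Since also $\theta\ge1/M$, both (8) and (9) are bounded uniformly in $K$ and $\rho$. This proves finiteness.

**Step 3: The constant as $M\to\infty$.** Since $\lambda^*\le K$, we may assume $\theta\ge1/(2L)$. We claim that, uniformly in this range,
$$g\ge(1-o(1))\sqrt{2L\max\{\theta,1\}}.\tag{10}$$
Fix $\delta\in(0,1)$ and let $k=\big\lceil\theta+(1-\delta)\sqrt{2L\max\{\theta,1\}}\big\rceil$. For large $M$ we have $k\le K$.

Slud's inequality [21] states that, for $q\le1/4$ and an integer $k\in[Kq,K]$, the probability $\mathbb P(\mathrm{Bin}(K,q)\ge k)$ is at least the standard normal tail at $(k-Kq)/\sqrt{Kq(1-q)}$. For $\theta\ge1$, it gives $\mathbb P(h_1\ge k)\ge M^{-(1-\delta)^2-o(1)}$. For $\theta<1$, we have directly
$$\mathbb P(h_1=k)\ge\tfrac14(\theta/k)^k=M^{-o(1)}.$$
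Multinomial counts are negatively associated [22], so
$$\mathbb P\big(\max_yh_y<k\big)\le\big(1-\mathbb P(h_1\ge k)\big)^M\to0 .$$
Since $\max_yh_y\ge\theta$ always, and $\delta$ is arbitrary, (10) follows.

By (10), the bound (8) is at most $(1+O(\epsilon)+o(1))M/(2L)$. In (9), we have $u\ge\epsilon(1-\epsilon)\sqrt L$ for large $M$, so that bound is $o(M/L)$. The bound of Step 1 is also $o(M/L)$. Letting $\epsilon\to0$ completes the proof. ∎

### B.6 Proof of Theorem 4.2

Constants $C$ and $O(\cdot)$ depend only on $M$ and $K$. We may assume $\gamma$ is small, since otherwise the claim holds by enlarging $C$. If $h(z)$ is the histogram of the votes, Bayes' rule gives
$$v(z)=M\gamma\Big(h(z)-\frac KM\mathbf 1\Big)+O(\gamma^2).\tag{11}$$
So $\|v(z)\|\le C\gamma$ and $\sigma^2\ge\gamma^2/C$. For uniform $Y$, (2) gives $\iota:=I(Y;Z)\le C\gamma^2$.

The function $\kappa(\cdot)$ is nondecreasing, and it is concave by time sharing. It satisfies $\kappa(0)=0$ and $\kappa(K\ln M)=1$. Hence $\kappa\ge1/K$. With $k=\lceil\kappa m\rceil$, we get $k\le m\le Kn$.

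Fix a prior on finitely many targets $f_1,\dots,f_J\in\mathcal F$ that is invariant under label permutations. Let $f$ be the random target, and view $f(x)$ as a standard basis vector of $\mathbb R^M$. Let $S$ be the output of $\mathsf A$.

By balance, $(Y^m,Z^m,S)$ is independent of $f$. Given these variables and $f$, the features are independent, and $X_i$ has density $Mf(x)_{Y_i}$ with respect to $\mathcal D$.

**Step 1: Decorrelate the labels.** Given $Z^m$, draw copies $\tilde Y^{(1)},\tilde Y^{(2)},\dots$ from the conditional law of $Y^m$, independently of each other and of everything else. Put
$$S_r=(S,\tilde Y^{(1)},\dots,\tilde Y^{(r)}),\qquad H_r=\sum_iH(Y_i\mid S_r).$$
The labels are independent given $Z^m$. So $(Y_i,Y_{<i},S_r)$ has the same law as $(Y_i,\tilde Y^{(r+1)}_{<i},S_r)$, and
$$\mathbb E\,\mathrm{KL}\Big(P_{Y^m\mid S_r}\,\Big\|\prod_iP_{Y_i\mid S_r}\Big)=\sum_iI(Y_i;Y_{<i}\mid S_r)\le H_r-H_{r+1}.$$
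All the $H_r$ lie in $[m(\ln M-\iota),\ m\ln M]$. Hence some $r<\lceil1/\gamma\rceil$ has $H_r-H_{r+1}\le m\iota\gamma$. Write $S'=S_r$ for this $r$. Each copy adds at most $m\iota$ to the information about $Z^m$. Therefore
$$\mathbb E\,\mathrm{KL}\Big(P_{Y^m\mid S'}\,\Big\|\prod_iP_{Y_i\mid S'}\Big)\le Cm\gamma^3,\qquad I(Z^m;S')\le(1+C\gamma)\,m\ln M.\tag{12}$$
The variable $S'$ is still independent of $f$.

**Step 2: Bound the total signal.** Let
$$v_i=\mathbb E[v(Z_i)\mid S']=\big(M\,\mathbb P(Y_i=y\mid S')-1\big)_y .$$
The $Z_i$ are independent, so $\sum_iI(Z_i;S')\le I(Z^m;S')$. By (12) and the concavity of $\kappa(\cdot)$,
$$\sum_i\mathbb E\|v_i\|^2\le\sigma^2\sum_i\kappa\big(I(Z_i;S')\big)\le(1+C\gamma)\,\kappa m\sigma^2.\tag{13}$$

**Step 3: Pass to independent labels.** Let $P$ be the true law of $(f,S',X^m)$. Let $Q$ have the same marginal on $(f,S')$, but with conditionally independent features, where $X_i$ has density $1+\langle v_i,f(x)\rangle$.

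The two conditional laws of $X^m$ arise by applying one kernel to the two label laws in (12). By data processing, $\mathrm{KL}(P\|Q)\le Cm\gamma^3$.

Put $\ell=\ln\big(Q(X^m\mid f,S')/Q(X^m\mid S')\big)$, with densities taken with respect to $\mathcal D^m$. Using $Q(\cdot\mid S')$ as a reference law,
$$I_P(f;X^m\mid S')\le\mathrm{KL}(P\|Q)+\mathbb E_P\ell .$$
Changing one $X_i$ multiplies each likelihood by $e^{O(\gamma)}$, so it changes $\ell$ by at most $C\gamma$. Given $(f,S')$, the bounded differences inequality makes $\ell$ sub-Gaussian under $Q$, with variance proxy $Cm\gamma^2$. The Donsker–Varadhan inequality and Jensen's inequality then give
$$\mathbb E_P\ell-\mathbb E_Q\ell\le C\gamma\sqrt{m\,\mathrm{KL}(P\|Q)}\le Cm\gamma^{5/2}.$$
Since $\mathbb E_Q\ell=I_Q(f;X^m\mid S')$, we conclude that
$$I(f;X^m,S)\le I_P(f;X^m\mid S')\le I_Q(f;X^m\mid S')+Cm\gamma^{5/2}.\tag{14}$$

**Step 4: Compare with separate labels.** A *probe* is an observation $(v,X)$ of the following kind. The vector $v$ is independent of $f$, has coordinates summing to zero, and satisfies $\|v\|\le C\gamma$. Given $v$ and $f$, the feature $X$ has density $1+\langle v,f(x)\rangle$. The *matrix* of the probe is $\Gamma=\mathbb E\,vv^\top$.

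Under $Q$ and given $S'$, the features are probes with matrices $v_iv_i^\top$. A separately labeled instance is a probe with $v=v(Z)$. By symmetry, its matrix is
$$\Gamma_0=\frac{\sigma^2}{M-1}\,\Pi,$$
where $\Pi$ is the projection onto $\mathbf 1^\perp$.

Take any prior $w$ on $f_1,\dots,f_J$, with mean $\bar f$. Under $w$, a probe carries information
$$\mathbb E_v\mathbb E_{\mathcal D}\big[\mathbb E_w\varphi(1+\langle v,f\rangle)-\varphi(1+\langle v,\bar f\rangle)\big].$$
By Taylor's theorem, uniformly in $w$ and $J$, this equals
$$\tfrac12\,\mathbb E_w\mathbb E_{\mathcal D}\,(f-\bar f)^\top\Gamma(f-\bar f)+O(\gamma^3).\tag{15}$$

For positive semidefinite $\Gamma$, define the $J\times J$ positive semidefinite matrix $A(\Gamma)_{jl}=\mathbb E_{\mathcal D}f_j^\top\Gamma f_l$. When $f=f_j$, the *Gaussian observation* with matrix $\Gamma$ is $u_j+\xi$, where $u_j=A(\Gamma)^{1/2}e_j$ and $\xi$ is standard normal. Under $w$, its information is
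$$\tfrac12\mathbb E\|u-\bar u\|^2-\mathrm{KL}\big(\text{law of }u+\xi\,\big\|\,\mathcal N(\bar u,I)\big).$$
Suppose $\|\Gamma\|\le C\gamma^2$. The subtracted term is at most the $\chi^2$-divergence
$$\mathbb Ee^{\langle u-\bar u,\,u'-\bar u\rangle}-1=O(\gamma^4),$$
where $u'$ is an independent copy of $u$. So this observation also satisfies (15).

Let $\Psi(\Gamma)$ be the information in the Gaussian observation under our fixed prior. Independent Gaussian observations combine, by sufficiency, into one whose matrix is the sum of theirs. By the replacement principle, $t$ independent probes with matrices $\Gamma_1,\dots,\Gamma_t$ carry information
$$\Psi(\Gamma_1+\dots+\Gamma_t)+O(t\gamma^3).\tag{16}$$

We use the following fact [18, 19]: for a finitely supported random vector $E$, the map $A\mapsto I(E;A^{1/2}E+\xi)$ is concave on positive semidefinite matrices. Since $A(\Gamma)$ is linear in $\Gamma$, the function $\Psi$ is concave. It is also invariant under conjugation by permutation matrices, because the prior is invariant.

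If $\Gamma\mathbf 1=0$, the average of the conjugates of $\Gamma$ is $(\operatorname{tr}\Gamma/\sigma^2)\Gamma_0$. Writing $\psi(t)=\Psi(t\Gamma_0)$, we obtain
$$\Psi\Big(\sum_iv_iv_i^\top\Big)\le\psi\Big(\sigma^{-2}\sum_i\|v_i\|^2\Big).$$
The function $\psi$ is concave and nondecreasing, with $\psi(0)=0$ and $\psi(t)\le Ct\gamma^2$. By (13), (16) and Jensen's inequality,
$$I_Q(f;X^m\mid S')\le\psi\big((1+C\gamma)k\big)+Cm\gamma^3\le\psi(k)+Cm\gamma^3 .$$
Let $F(t)$ be the information about $f$ in $t$ separately labeled instances. By (16), $\psi(k)=F(k)+O(k\gamma^3)$. Together with (14), this gives
$$I(f;X^m,S)\le F(k)+Cm\gamma^{5/2}.\tag{17}$$

**Step 5: Return to errors.** Consider the minimum mean squared error for estimating $f(X)$ at a fresh point. Call it $E^\circ(t)$ for $t$ separately labeled instances, and $E^\bullet$ for the data $(X^m,S)$. Let $c_0=\sigma^2/(2(M-1))$.

By (15), $F(t+1)-F(t)=c_0E^\circ(t)+O(\gamma^3)$. Since $E^\circ$ is nonincreasing,
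$$F(n)-F(k)\ge(n-k)\,c_0E^\circ(n)-Cn\gamma^3 .$$
Now add $n$ fresh separately labeled instances to $(X^m,S)$. They are independent given $f$, so by (15) they add at most $n(c_0E^\bullet+C\gamma^3)$ nats. Hence
$$F(n)\le I(f;X^m,S)+nc_0E^\bullet+Cn\gamma^3 .$$
Combine these two bounds with (17) and divide by $nc_0$. Using $m\le Kn$ and $c_0\ge\gamma^2/C$,
$$E^\bullet\ge(1-k/n)\,E^\circ(n)-C\sqrt\gamma .$$
Each mean squared error is the expectation of $G$ at the posterior of the test label. By (1), it lies between the Bayes error and twice the Bayes error. This proves the stated inequality for Bayes errors under any invariant finite prior.

Finally, the Bayes error with separate labels is concave in the prior and unchanged by permuting labels. Symmetrizing a prior therefore cannot lower it, so $R^\circ(n)$ is the supremum over invariant finite priors. Since $R^\bullet_{\mathsf A}(m)$ dominates every Bayes error with aggregated labels, the theorem follows. ∎

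### B.7 Proof of Lemma 4.3

The bound $\kappa\ge1/K$ was shown in B.6. Let $Z^0$ be uniform on $[M]^K$, and put
$$\xi=\frac{h(Z^0)-\frac KM\mathbf 1}{\sqrt{K(1-1/M)}} .$$
By (11), a maximal coupling of $Z$ and $Z^0$ satisfies $\|v(Z)/\sigma-\xi\|_{L^2}\to0$ as $\gamma\to0$. If $U$ is generated from $Z$, then $I(Z^0;U)\le I(Z;U)$. Conditional expectation contracts $L^2$, so
$$\limsup_{\gamma\to0}\kappa\le\kappa^0:=\sup\big\{\mathbb E\|\mathbb E[\xi\mid U]\|^2:\ I(Z^0;U)\le\ln M\big\}.$$

**Part 1.** As $K\to\infty$, $\xi$ converges in law to an isotropic Gaussian vector $\xi'$ in $\mathbf 1^\perp$ with $\mathbb E\|\xi'\|^2=1=\mathbb E\|\xi\|^2$. So there are couplings with $\|\xi-\xi'\|_{L^2}\to0$. The Gaussian distortion-rate bound [23, Ch. 10] states that $I(\xi';U)\le\ln M$ implies
$$\mathbb E\|\xi'-\mathbb E[\xi'\mid U]\|^2\ge M^{-2/(M-1)} .$$
The same contraction argument gives $\limsup_K\kappa^0\le1-M^{-2/(M-1)}$.

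**Part 2.** Fix $\epsilon>0$ and $U$ with $I(Z^0;U)\le\ln M$. Let $r_y=\mathbb E[h_y(Z^0)\mid U]$ and $\mathcal Y=\{y:r_y\ge\epsilon\}$, so that $|\mathcal Y|\le K/\epsilon$. If $q_k$ is the law of the $k$-th vote given $U$, data processing gives
$$\mathrm{KL}(q_k\|\mathrm{Unif})\ge q_k(\mathcal Y)\ln(\epsilon M/K)-\ln2 .$$
The votes are independent, so the expectations of these divergences sum to at most $\ln M$. Thus $\mathbb E\sum_{y\in\mathcal Y}r_y\le1+o(1)$ as $M\to\infty$, uniformly in $U$.

Also, $r_y^2\le r_y+\mathbb E[h_y(h_y-1)\mid U]$ and $\mathbb E\sum_yh_y(h_y-1)=K(K-1)/M$. The labels outside $\mathcal Y$ contribute at most $\epsilon K$ to $\|r\|^2$. Hence $\mathbb E\|r\|^2\le1+\epsilon K+o(1)$. Centering $r$ only lowers its norm, so $\kappa^0\le1/K+\epsilon+o(1)$. ∎

### B.8 Proof of Theorem 4.4

The upper bounds are Theorem 3.4. For the lower bounds, fix $M$, $K$ and $\delta\in(0,1/4)$. Take the permutation-closed class of Lemma 3.2, with uniform $p$ and $r=(1-\delta)I(p,W)$. This problem is balanced and label-symmetric. By that lemma, $R^\circ(N)\to0$, while for $n=\lceil(1-2\delta)N\rceil$,
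$$\liminf_{N\to\infty}R^\circ(n)\ge\delta/4 .$$
For every $\lambda\le(1-3\delta)/\kappa$ and every $\mathsf A$, Theorem 4.2 gives
$$\liminf_{N\to\infty}R^\bullet_{\mathsf A}(\lceil\lambda N\rceil)\ge\delta^2/8-C\sqrt\gamma .$$
This is positive for all small $\gamma$, so $\operatorname{price}(\mathsf A)\ge(1-3\delta)/\kappa$ for all small $\gamma$. Letting $\delta\to0$,
$$\sup_\rho\inf_{\mathsf A}\operatorname{price}(\mathsf A)\ge\frac1{\limsup_{\gamma\to0}\kappa}.$$
Both lower bounds now follow from Lemma 4.3. ∎
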